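\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{The Probabilistic Profitable Tour Problem on a line\\ under two unit costs:\\ $n^{\Theta(\log n)}$ optimal sets in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In routing problems with profits, the carrier decides whom to serve. In the Probabilistic Profitable Tour Problem (PPTP), this decision is taken in advance. Each selected customer then requests service independently with a known probability, and the goal is to maximize expected revenue minus expected cost. For $n$ customers on a line, Angelelli, Mansini and Rizzi showed that a list of at most $n+1$ nested sets contains an optimal solution for every value of the cost per unit of distance. We show that no list of polynomial size suffices once service time is charged as well. As a function of the two unit costs, the optimal profit can have $n^{(1/2-o(1))\log_\varphi n}$ linear pieces, where $\varphi$ is the golden ratio. This exceeds $n^{0.72\log_2 n}$ for large $n$. Conversely, it never has more than $32\,n^{1+\log_2 n}$ pieces. The same bounds hold without service times, at a fixed unit cost, when the prizes move linearly from one price list to another. With $d+1$ unit costs and $1\le d\le n$, the worst-case number of pieces is $2^{\Theta(d\log^2(2n/d))}$, both on lines and on trees.
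\end{abstract}

\section{Introduction}

Traveling salesman problems with profits combine the choice of a route with the choice of the customers to be visited (see the survey by Feillet et al.\ \cite{FDG}). In the Profitable Tour Problem, the objective is the sum of the collected prizes less the travel cost. Angelelli et al.\ \cite{ABST} study this problem on lines, cycles, stars and trees, with and without service times.

When requests are uncertain, the customers may have to be selected before it is known who will call. This leads to the probabilistic orienteering problem (Angelelli et al.\ \cite{AAFV}) and to the PPTP, introduced by Angelelli, Mansini and Rizzi \cite{AMR}. They solve the PPTP on a line for all values of the cost $c$ per unit of distance at once. The optimal sets shrink as $c$ grows, the optimal profit has at most $n+1$ linear pieces, and these can be computed in $O(n^3)$ time. The same authors later solved the PPTP on trees in $O(n^2)$ time \cite{AMRtree}.

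Such nesting is typical of supermodular problems with one monotone parameter (Topkis \cite{Top}). With two parameters, supermodularity alone gives no useful bound: Allman et al.\ \cite{ALM} construct monotone two-parameter networks with exponentially many minimum cuts. An intermediate behavior is known for parametric shortest paths, which have $n^{\Theta(\log n)}$ pieces in the worst case. The upper bound is due to Gusfield \cite{Gus} and the lower bound to Carstensen \cite{Car}; see also Mulmuley and Shah \cite{MS}, Gajjar and Radhakrishnan \cite{GR} for planar graphs, and Chillara et al.\ \cite{CGR} for several parameters. These results do not apply directly to the PPTP, because the state in the recursion of \cite{AMR} is a rescaled unit cost that may take exponentially many values. We know of no earlier bound for the PPTP with more than one parameter.

In this paper, we ask how far the description of all optimal solutions given in \cite{AMR} can be extended. Suppose that the carrier pays $c$ per unit of distance and $h$ per unit of service time, say for fuel and for labor. For fixed $h$, service times only lower the prizes, so the results of \cite{AMR} still apply. Let $P(n)$ be the largest number of linear pieces of the optimal profit, as a function of $(c,h)$, over all instances on a line with at most $n$ customers. Our main result is
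\[
n^{\frac12\log_\varphi n-O(\log\log n)}\ \le\ P(n)\ \le\ 32\,n^{1+\log_2 n},
\qquad \varphi=\frac{1+\sqrt5}{2}.
\]
Since $\frac12\log_\varphi n>0.72\log_2 n$, the two exponents differ asymptotically by a factor smaller than $1.39$. The instances for the lower bound have small, unequal probabilities and polynomial encoding length. Hence no polynomial time algorithm can list optimal sets covering all pairs $(c,h)$, although each single pair is easy. Uncertainty is essential here, since the deterministic problem has only $O(n^2)$ pieces.

The upper bound uses Gusfield's halving argument. What makes it applicable is a separation property of the PPTP: for fixed $h$, a stretch of $k$ consecutive customers has only $O(k^2)$ minimal optimal selections, whatever happens on its two sides. The lower bound follows the idea, found in \cite{Car,MS}, of reading the parameter digit by digit on separated scales. We implement it by interpolation on a pattern of sites that grows like the Fibonacci numbers.

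The rest of the paper proceeds as follows. Section \ref{sec:def} defines the problem and proves the separation property. Section \ref{sec:upper} derives the upper bound and an algorithm, and Section \ref{sec:lower} constructs the instances for the lower bound. Section \ref{sec:ext} treats trees and any number of unit costs, and Section \ref{sec:concl} concludes.

\section{Problem definition and main properties}\label{sec:def}

The customers $N=\{1,\dots,n\}$ lie on a half-line starting at the depot. Customer $i$ has a prize $p_i>0$ and a service time $\tau_i\ge0$, and requests service with probability $\pi_i\in(0,1]$, independently of the others. The round trip to $i$ has length $l_i$, where $0=l_0<l_1\le\dots\le l_n$. For $S\subseteq N$, put
\[
w_i=l_i-l_{i-1},\qquad Q_i(S)=\prod_{j\in S,\ j\ge i}(1-\pi_j).
\]
If $S$ is selected, the vehicle travels to the farthest customer of $S$ who requests service. The expected distance and the expected profit are therefore
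\begin{equation}\label{eq:G}
L(S)=\sum_{i\in N}w_i\bigl(1-Q_i(S)\bigr),\qquad
G(S,c,h)=\sum_{i\in S}\pi_i(p_i-h\tau_i)-cL(S).
\end{equation}
We study the convex piecewise linear function
\[
PPTP(N,c,h)=\max_{S\subseteq N}G(S,c,h),\qquad c,h\ge0 .
\]
For $h=0$, this is the problem of \cite{AMR}. A maximizer is called an \emph{optimal set}. A \emph{piece} is an affine function that coincides with $PPTP(N,\cdot,\cdot)$ on a nonempty open set.

Each function $1-Q_i$ is nondecreasing and submodular, so $G(\cdot,c,h)$ is supermodular. We recall two standard consequences \cite{Top,AMR}.

\begin{proposition}\label{prop:lattice}
A supermodular set function $F$ has a \emph{minimal maximizer}, contained in all other maximizers. If $E$ is nondecreasing and $F-E$ is supermodular, then the minimal maximizer of $F-E$ is contained in that of $F$.
\end{proposition}

\begin{proof}
The inequality $F(A\cup B)+F(A\cap B)\ge F(A)+F(B)$ shows that the maximizers are closed under intersection. Let $A$ and $B$ be the minimal maximizers of $F$ and $F-E$. If $B\not\subseteq A$, then
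\[
F(A\cup B)-F(A)\ge F(B)-F(A\cap B)>E(B)-E(A\cap B)\ge0,
\]
which is impossible.
\end{proof}

The number of pieces is at most the number of distinct minimal optimal sets. It is at least the number of sets that are the only optimal set at some point, since such a set remains so nearby. The same holds for the restriction of the function to a segment.

Two special cases are easy. Along a path on which neither $c$ nor $h$ decreases, the minimal optimal sets are nested by Proposition \ref{prop:lattice}, so there are at most $n+1$ of them. If all $\pi_i=1$, a nonempty minimal optimal set is determined by its last customer and by the set $\{i:p_i>h\tau_i\}$, so there are $O(n^2)$ of them in the whole quadrant.

For the general case, we look at a \emph{block} $I=\{a,\dots,b\}$ of consecutive customers. Given $\xi,\eta\ge0$, put $\gamma_a=\xi$ and $\gamma_i=\eta w_i$ for $a<i\le b$. For $Z\subseteq I$, define
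\[
H_I(Z;\xi,\eta,h)=\sum_{i\in Z}\pi_i(p_i-h\tau_i)-\sum_{i\in I}\gamma_i\bigl(1-Q_i(Z)\bigr).
\]
We say that $X\subseteq I$ is \emph{active for $I$ at $h$} if it is the minimal maximizer of this supermodular function for some $\xi,\eta\ge0$. Since $G(S,c,h)=H_N(S;cw_1,c,h)$, every minimal optimal set is active for $N$. We will repeatedly use the following identity for disjoint sets $W$ and $Z$:
\begin{equation}\label{eq:split}
1-Q_i(W\cup Z)=\bigl(1-Q_i(W)\bigr)+Q_i(W)\bigl(1-Q_i(Z)\bigr).
\end{equation}

\begin{proposition}\label{prop:block}
If $X$ is active for $I$ at $h$ and $I'\subseteq I$ is a block, then $X\cap I'$ is active for $I'$ at $h$. Moreover, the values of $h$ at which a given set is active for $I$ form an interval.
\end{proposition}

\begin{proof}
Let $I'=\{a',\dots,b'\}$ and $W=X\setminus I'$. For $Z\subseteq I'$, we have $Q_i(Z)=Q_{a'}(Z)$ if $i\le a'$, and $Q_i(Z)=1$ if $i>b'$. Also, $Q_i(W)$ is constant for $i\in I'$. Thus \eqref{eq:split} gives
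\[
H_I(W\cup Z;\xi,\eta,h)=H_I(W;\xi,\eta,h)+H_{I'}(Z;\xi',\eta',h),
\]
where $\xi'=\sum_{i=a}^{a'}\gamma_iQ_i(W)$ and $\eta'=\eta Q_{b'}(W)$. If $X$ is the minimal maximizer for $(\xi,\eta)$, then $X\cap I'$ maximizes the last term and none of its proper subsets does. This proves the first claim.

A set $X$ is the minimal maximizer exactly when $H_I(X)\ge H_I(Z)$ for all $Z$, with strict inequality for $Z\subsetneq X$. These conditions define a convex set of triples $(\xi,\eta,h)$, whose projection on the last coordinate is an interval.
\end{proof}

The next proposition says that the sets active at a common $h$ are strongly separated in the sense of Leclerc and Zelevinsky \cite{LZ}.

\begin{proposition}\label{prop:sep}
Let $X$ and $Y$ be active for $I$ at the same $h$. Then there are no $i<j<k$ with $i,k\in X\setminus Y$ and $j\in Y\setminus X$.
\end{proposition}

\begin{proof}
Let $X$ and $Y$ be the minimal maximizers for $(\xi,\eta)$ and $(\xi',\eta')$. Put
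\[
m_Z(s)=\sum_{r=a}^{s}\gamma_rQ_r(Z),
\]
and define $m'_Z(s)$ in the same way from $(\xi',\eta')$. By \eqref{eq:split}, adding a disjoint set $J$ to $Z$ changes $H_I(\cdot\,;\xi,\eta,h)$ by
\begin{equation}\label{eq:marg}
\sum_{s\in J}\pi_s(p_s-h\tau_s)-\sum_{s\in J}\omega_s\,m_Z(s),
\qquad \omega_s=Q_{s+1}(J)-Q_s(J)\ge0 .
\end{equation}

Suppose that $i,j,k$ exist. We may choose $i$ and $k$ to be consecutive elements of $X\setminus Y$. Let $J\ne\emptyset$ consist of the elements of $Y\setminus X$ between them, and let $Y^\circ=Y\setminus J$. Then $X$ and $Y^\circ$ agree strictly between $i$ and $k$.

Let $s\in\{i,k\}$. Removing $s$ from $X$ decreases its objective, and adding $s$ to $Y$ does not increase its objective. Hence
\[
m_X(s)\le m_{X\setminus\{s\}}(s)<p_s-h\tau_s\le m'_Y(s)\le m'_{Y^\circ}(s).
\]
So $\Delta=m'_{Y^\circ}-m_X$ is nonnegative at $i$ and at $k$. For $i<s\le k$,
\begin{equation}\label{eq:mono}
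\Delta(s)-\Delta(s-1)=\bigl(\eta'Q_k(Y^\circ)-\eta Q_k(X)\bigr)\,w_s\prod_{r\in X,\ s\le r<k}(1-\pi_r).
\end{equation}
The first factor does not depend on $s$, and the others are nonnegative. Thus $\Delta$ is monotone on $\{i,\dots,k\}$, and therefore nonnegative on $J$.

By \eqref{eq:marg}, adding $J$ to $X$ gains at least as much, under $(\xi,\eta)$, as adding $J$ to $Y^\circ$ gains under $(\xi',\eta')$. The latter gain is positive because $Y$ is a minimal maximizer. This contradicts the optimality of $X$.
\end{proof}

\begin{proposition}\label{prop:width}
For a block of $k$ customers, at most $(k^2+k+2)/2$ sets are active at any given $h$.
\end{proposition}

\begin{proof}
By Sauer's lemma \cite{Sau}, a family of more than $1+k+\binom k2$ subsets of a $k$-element set induces all eight subsets on some triple. Proposition \ref{prop:sep} excludes this.
\end{proof}

\section{Dependency on the two unit costs}\label{sec:upper}

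We now let $h$ vary. The proofs of Propositions \ref{prop:block}--\ref{prop:width} did not use the signs of $p_i$, $\tau_i$ or $h$, so the next result holds for arbitrary signs.

\begin{theorem}\label{thm:upper}
For $n$ customers on a line, at most $32\,n^{1+\log_2n}$ sets are the minimal optimal set for some $c\ge0$ and some $h$. In particular, $P(n)\le32\,n^{1+\log_2n}$.
\end{theorem}

\begin{proof}
Let $M(k)$ be the largest number of sets that are active, at some $h$, for a block of at most $k$ customers. Clearly $M(1)\le2$. We claim that
\[
M(2k)\le(k^2+k+2)\,M(k).
\]
Split a block $I$ into two blocks of at most $k$ customers. For each set $Z$ that is ever active for $I$, fix one value $h_Z$ at which it is active. The \emph{birth} of a subset of either half is the least of these finitely many values at which it is active for that half, if there is one.

By Proposition \ref{prop:block}, the two parts of $Z$ are both active at $h_Z$, and hence both are active at the later of their births. Charge $Z$ to the part born later, breaking ties arbitrarily. A set $Z$ charged to a given part is determined by its other part, which is active at the birth of the given one. By Proposition \ref{prop:width}, each part is charged at most $(k^2+k+2)/2$ times. There are at most $2M(k)$ parts, and the claim follows.

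With $r=\lceil\log_2n\rceil$, we obtain
\[
M(n)\le2\cdot2^{r(r-1)}\prod_{j\ge0}\bigl(1+2^{-j}+2\cdot4^{-j}\bigr).
\]
The product is at most $4\cdot2\cdot e^{2/3}<16$, and $2^{r(r-1)}\le n^{1+\log_2n}$.
\end{proof}

The algorithm of \cite{AMR} can now be run with two unit costs.

\begin{proposition}
For $n$ customers on a line, the pieces of $PPTP(N,c,h)$, with an optimal set for each, can be computed in $n^{\log_2n+O(1)}$ arithmetic operations.
\end{proposition}

\begin{proof}
As in \cite{AMR}, for $S\subseteq\{1,\dots,k-1\}$ we have
\[
G(S\cup\{k\},c,h)=G\bigl(S,(1-\pi_k)c,h\bigr)+\pi_k(p_k-h\tau_k-cl_k).
\]
Suppose that a family $\mathcal S$ contains an optimal set for the first $k-1$ customers at every point of the quadrant. Then $\mathcal S\cup\{S\cup\{k\}:S\in\mathcal S\}$ does so for the first $k$ customers. Compute the upper envelope of this family and keep one set for each piece. The envelope of $M$ planes in $\mathbb R^3$ takes $O(M\log M)$ operations \cite{PM}, and Theorem \ref{thm:upper} bounds the size of every family that is kept.
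\end{proof}

\section{Instances with many optimal sets}\label{sec:lower}

We first replace the expected profit with a quadratic function. We then build a counter with $m$ digits, each stored by customers at its own set of sites. At the sites of one digit, the customers storing the higher digits cancel exactly the contribution of those digits to the parameter. This allows the same customers to be dropped and selected again many times.

A \emph{quadratic instance} assigns to each customer $v$ a position $l_v>0$, a mass $a_v>0$ and two real numbers $\alpha_v,\beta_v$. Its objective is
\[
\Phi(S,t)=\sum_{v\in S}a_v(\beta_v-\alpha_vt)+\sum_{\{u,v\}\subseteq S,\ u\ne v}a_ua_v\min(l_u,l_v).
\]
For fixed $t$, this is a half-product in the sense of Badics and Boros \cite{BB}.

\begin{proposition}\label{prop:transfer}
Let $T\subset[0,\infty)$ be finite, and suppose that $\Phi(\cdot,t)$ has a unique maximizer $S_t$ for each $t\in T$. Choose $\Theta>\max_v|\alpha_v|/l_v$. For all sufficiently small $\varepsilon>0$, the following hold with $\pi_v=\varepsilon a_v$ and $t\in T$.
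\begin{enumerate}
\item If $p_v=l_v+\varepsilon\beta_v$ and $\tau_v=\alpha_v+\Theta l_v$, then $S_t$ is the only optimal set at $(c,h)=(1-\varepsilon\Theta t,\ \varepsilon t)$.
\item If $p_v=l_v+\varepsilon(\beta_v-\alpha_vt)$, then $S_t$ is the only optimal set at $(c,h)=(1,0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For small $\varepsilon$, the probabilities are less than one, and the prizes, the service times and $c$ are positive. Let $A=\sum_va_v$ and $\ell=\max_vl_v$. Applying the Bonferroni inequalities to each term $1-Q_i(S)$ in \eqref{eq:G} gives
\[
L(S)=\varepsilon\sum_{v\in S}a_vl_v-\varepsilon^2\sum_{\{u,v\}\subseteq S,\ u\ne v}a_ua_v\min(l_u,l_v)+\rho,
\qquad0\le\rho\le\ell(\varepsilon A)^3 .
\]
In both cases, $p_v-h\tau_v-cl_v=\varepsilon(\beta_v-\alpha_vt)$. Hence
\begin{equation}\label{eq:error}
\bigl|\varepsilon^{-2}G(S,c,h)-\Phi(S,t)\bigr|\le\varepsilon\ell\,(\Theta tA^2+A^3).
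\end{equation}
It suffices to make the right-hand side less than half the smallest gap $\Phi(S_t,t)-\Phi(S,t)$, over $t\in T$ and $S\ne S_t$.
\end{proof}

We next choose the sites. Consider words in the letters $\circ$ and $\bullet$, and write $\mathsf T$ for ${\bullet}{\circ}{\bullet}$. Call a word \emph{regular} if it has the form
\begin{equation}\label{eq:word}
{\circ}\ y_1\ {\circ}\ y_2\ \cdots\ {\circ}\ y_p\ {\circ},\qquad p\ge0,\quad y_j\in\{\circ,\mathsf T\}.
\end{equation}
Its \emph{successor} is obtained in three steps. First, change every $\bullet$ into $\circ$. Then insert a new $\bullet$ immediately before and after each of the $p+1$ letters $\circ$ displayed in \eqref{eq:word}. Finally, add a new $\circ$ at each end. The result is
\[
{\circ}\ \mathsf T\ y'_1\ \mathsf T\ y'_2\ \cdots\ \mathsf T\ y'_p\ \mathsf T\ {\circ},\qquad y'_j\in\{\circ,\ {\circ}{\circ}{\circ}\},
\]
which is again regular. Let $\sigma_0=\circ$, and let $\sigma_{i+1}$ be the successor of $\sigma_i$. For example,
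\[
\sigma_1={\circ}\,{\bullet}{\circ}{\bullet}\,{\circ},\qquad
\sigma_2={\circ}\,{\bullet}{\circ}{\bullet}\,{\circ}{\circ}{\circ}\,{\bullet}{\circ}{\bullet}\,{\circ}.
\]

Fix $n\ge2$ and put $m=\lfloor\log_\varphi n\rfloor$. Number the letters of $\sigma_m$ by $1,\dots,\nu$ from left to right, and call these numbers \emph{sites}. Letters are never deleted, so each letter of an earlier word has a site too. Let $X_i$ and $Z_i$ be the sets of sites that carry $\bullet$ and $\circ$ in $\sigma_i$. The sets $X_1,\dots,X_m$ are disjoint. Sites in none of them are called \emph{idle}. Thus $Z_i$ consists of $X_1\cup\dots\cup X_{i-1}$ and some idle sites.

\begin{proposition}\label{prop:sites}
The sites have the following properties.
\begin{enumerate}
\item For $i<m$, the elements of $X_{i+1}$ and $Z_i$ alternate, starting and ending with $X_{i+1}$.
\item Between two consecutive elements of $X_i$ there is an odd number of elements of $Z_i$.
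\item $|X_i|\le4\varphi^i$ and $\nu=O(n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each $y_j$ in \eqref{eq:word} contains exactly one $\circ$, which gives the first property. The two letters $\bullet$ of a factor $\mathsf T$ are separated by one $\circ$, and two successive factors $\mathsf T$ are separated by an odd number of them. This gives the second property.

Finally, $|X_{i+1}|=|Z_i|+1$ and $|Z_{i+1}|=|Z_i|+|X_i|+2$. So the numbers $|X_i|+2$ satisfy the Fibonacci recurrence, with initial values $2$ and $4$. Hence $|X_i|\le4\varphi^i$, and $\nu=|Z_m|+|X_m|=O(\varphi^m)$.
\end{proof}

Given \emph{charges} $q_x$ for $x\in X_i$, write
\[
f_i(z)=\sum_{x\in X_i}q_x\min(x,z),\qquad \bar q_i=\sum_{x\in X_i}|q_x|.
\]
The functions of this form are exactly the continuous piecewise linear functions on $[0,\infty)$ that vanish at $0$, have corners only in $X_i$ and are eventually constant. The charge $q_x$ is the drop in slope at $x$. The next proof uses interpolation at points interlacing the corners, an elementary case of the condition of Schoenberg and Whitney \cite{SW}.

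\begin{proposition}\label{prop:interp}
There are nonzero charges $q_x$ and numbers $\alpha(x)$ such that, for $1\le i\le m$ and $x\in X_i$:
\begin{enumerate}
\item $f_j(x)=\alpha(x)$ for all $j$ with $i<j\le m$;
\item $D_x=f_i(x)-\alpha(x)$ has the sign of $q_x$, and $|D_x|\ge8\nu n\bar q_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\alpha=0$ on the idle sites. Let $0\le i<m$, and suppose that $\alpha$ is defined on $Z_i$. By Proposition \ref{prop:sites}, we can write $X_{i+1}=\{x_0,\dots,x_r\}$ and $Z_i=\{z_1,\dots,z_r\}$ with
\[
0=z_0<x_0<z_1<x_1<\dots<z_r<x_r<z_{r+1}=\infty .
\]
For a real $\theta$, define a function $f$ from left to right. On $[0,x_0]$, let $f(z)=\theta z$. On $[x_{j-1},x_j]$, let its graph be the line through $(x_{j-1},f(x_{j-1}))$ and $(z_j,\alpha(z_j))$. After $x_r$, let $f$ be constant. Then $f$ has the form required of $f_{i+1}$, and $f=\alpha$ on $Z_i$.

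We have $f=f^\circ+\theta g$, where $f^\circ$ is obtained for $\theta=0$, and $g$ is obtained for $\theta=1$ with all the values $\alpha(z_j)$ replaced by zero. The function $g$ has sign $(-1)^j$ on $(z_j,z_{j+1})$, and its charge at $x_j$ has that sign as well. Thus, for large $|\theta|$, the charges of $f$ are nonzero and alternate in sign.

For $i=0$, take $f_1=g$. For $i\ge1$, assume inductively that the charges of $f_i$ are nonzero and alternate. By the second part of Proposition \ref{prop:sites}, the values of $g$ on $X_i$ alternate too. We can therefore choose the sign of $\theta$ so that $\theta g(x)q_x<0$ for every $x\in X_i$. Put
\[
f_{i+1}=f^\circ+\theta g,\qquad \alpha(x)=f_{i+1}(x)\quad\text{for }x\in X_i .
\]
Then $D_x=f_i(x)-f^\circ(x)-\theta g(x)$. For large $|\theta|$, condition 2 holds on $X_i$ and the charges of $f_{i+1}$ alternate. Moreover, $f_{i+1}=\alpha$ on $Z_i\cup X_i\supseteq X_1\cup\dots\cup X_i$, which is condition 1. At the end, define $\alpha$ on $X_m$ so that condition 2 holds with equality.
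\end{proof}

We can now define the counter. Put $K_i=\lfloor n/(m|X_i|)\rfloor$, which may be zero. For $i=1,\dots,m$ in turn, let $\delta_i$ be the least positive integer such that
\begin{equation}\label{eq:scale}
\sum_{j<i}\delta_jK_j\bigl(|f_j(x)-\alpha(x)|+\nu\bar q_j\bigr)\le\tfrac18\delta_i|D_x|
\qquad\text{for all }x\in X_i .
\end{equation}
The customers of \emph{level} $i$ are the pairs $v=(x,s)$ with $x\in X_i$ and $1\le s\le K_i$. There are at most $n$ customers in total. Let
\[
l_v=x,\qquad a_v=\delta_i|q_x|,\qquad\alpha_v=\alpha(x).
\]
For an integer vector $r=(r_1,\dots,r_m)$ with $0\le r_i\le K_i$, let $S_r$ contain the customer $(x,s)$ of level $i$ exactly when $q_x(r_i-s+\frac12)>0$. Put
\[
t_r=\sum_{i=1}^m\delta_ir_i,\qquad \lambda_r(z)=\sum_{v\in S_r}a_v\min(l_v,z).
\]
With $\lambda_0$ corresponding to the zero vector, complete the instance by setting
\[
\beta_v=-\lambda_0(x)-\delta_i\bigl(s-\tfrac12\bigr)D_x .
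\]

\begin{proposition}\label{prop:counter}
For every $r$, the set $S_r$ is the unique maximizer of $\Phi(\cdot,t_r)$.
\end{proposition}

\begin{proof}
At a site $x\in X_i$, the set $S_r$ has $r_i$ customers if $q_x>0$, and $K_i-r_i$ customers if $q_x<0$. Hence $\lambda_r=\lambda_0+\sum_j\delta_jr_jf_j$. For $v=(x,s)$ of level $i$, put $\mu_v=\beta_v-\alpha_vt_r+\lambda_r(x)$. By the first part of Proposition \ref{prop:interp}, the digits $r_j$ with $j>i$ cancel, and
\[
\mu_v=\delta_i\bigl(r_i-s+\tfrac12\bigr)D_x+\sum_{j<i}\delta_jr_j\bigl(f_j(x)-\alpha(x)\bigr).
\]
The first term has absolute value at least $\frac12\delta_i|D_x|$, and it is positive exactly when $v\in S_r$. Let $A_i=\sum_{j\le i}\delta_jK_j\bar q_j$ be the total mass of the levels up to $i$. The second part of Proposition \ref{prop:interp} gives $\nu\delta_iK_i\bar q_i\le\frac18\delta_i|D_x|$. Together with \eqref{eq:scale}, this yields
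\begin{equation}\label{eq:margin}
\mu_v>\nu A_i\quad\text{if }v\in S_r,\qquad\mu_v<-\nu A_i\quad\text{if }v\notin S_r .
\end{equation}

Let $S\ne S_r$. Transform $S_r$ into $S$ by adding or removing the customers of their symmetric difference one at a time, in nondecreasing order of level. Suppose that $v$, of level $i$, is changed when the current set is $S'$. Then
\[
\Phi(S'\cup\{v\},t_r)-\Phi(S'\setminus\{v\},t_r)
=a_v\Bigl(\beta_v-\alpha_vt_r+\sum_{u\in S'\setminus\{v\}}a_u\min(l_u,l_v)\Bigr).
\]
The sets $S'\setminus\{v\}$ and $S_r$ differ only in levels up to $i$, and all positions are at most $\nu$. So the expression in parentheses differs from $\mu_v$ by at most $\nu A_i$. By \eqref{eq:margin}, every step strictly decreases $\Phi$.
\end{proof}

\begin{proposition}\label{prop:bits}
The counter, and the PPTP instances obtained from it by Proposition \ref{prop:transfer}, can be chosen with rational data of encoding length polynomial in $n$. (The proof is in the Appendix.)
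\end{proposition}

\begin{theorem}\label{thm:lower}
For every $n\ge2$, with $m=\lfloor\log_\varphi n\rfloor$, there is an instance on a line with at most $n$ customers and polynomial encoding length for which $PPTP(N,c,h)$ has at least
\[
\frac{\varphi^{m(m-1)/2}}{(4m)^m}=n^{\frac12\log_\varphi n-O(\log\log n)}
\]
pieces, even along a single segment of the quadrant.

The same lower bound holds without service times and with $c=1$, for the optimal profit along the segment between two suitable positive prize vectors. On every such segment, the number of pieces is at most $32\,n^{1+\log_2n}$.
\end{theorem}

\begin{proof}
The sets $S_r$ are distinct. Since $n\ge\varphi^m$, Proposition \ref{prop:sites} shows that their number is
\[
\prod_{i=1}^m(K_i+1)\ge\prod_{i=1}^m\frac{n}{4m\varphi^i}\ge\frac{\varphi^{m(m-1)/2}}{(4m)^m}.
\]
By Proposition \ref{prop:counter}, we can apply Proposition \ref{prop:transfer} to the set of all $t_r$. Its first part makes each $S_r$ the only optimal set at a point of the segment $c+\Theta h=1$. Its second part does the same on the segment between the prize vectors for $t=0$ and $t=\max_rt_r$.

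For the last claim, the segment between prize vectors $p$ and $p'$ is obtained from \eqref{eq:G} with $\tau=p-p'$ and $0\le h\le1$. Theorem \ref{thm:upper} applies because it allows $\tau$ to have arbitrary signs.
\end{proof}

\section{Trees and several unit costs}\label{sec:ext}

Suppose now that service consumes $d$ resources. Thus $\tau_i$ and $h$ are nonnegative vectors in $\mathbb R^d$, and $h\tau_i$ is their scalar product. We also allow the customers to lie on a tree rooted at the depot, as in \cite{AMRtree}.

After removing unused branches, suppressing unused vertices of degree two and inserting edges of length zero, we may assume that the tree has $O(n)$ vertices, each with at most two children and at most one customer. We identify customers with their vertices. Let $T_z$ consist of $z$ and its descendants, and let $w_z$ be twice the length of the edge above $z$, with $w_z=0$ at the root. With $Q(Z)=\prod_{i\in Z}(1-\pi_i)$, the expected distance is
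\[
L(S)=\sum_zw_z\bigl(1-Q(S\cap T_z)\bigr).
\]

Blocks are replaced by \emph{regions}. A region $I$ is a set $T_a$, or a set $T_a\setminus T_b$ where $b$ is a proper descendant of $a$. Its \emph{spine} is $\{a\}$ in the first case, and the path from $a$ to the parent of $b$ in the second. Put $\gamma_a=\xi$, put $\gamma_z=\eta w_z$ on the rest of the spine, and put $\gamma_z=cw_z$ off the spine. For a set $Z$ of customers in $I$, let
\[
H_I(Z)=\sum_{i\in Z}\pi_i(p_i-h\tau_i)-\sum_{z\in I}\gamma_z\bigl(1-Q(Z\cap T_z)\bigr).
\]
A set is \emph{active for $I$ at $(c,h)$} if it is the minimal maximizer of $H_I$ for some $\xi,\eta\ge0$. The minimal optimal set is active for the whole tree, with $\xi=0$.

\begin{proposition}\label{prop:tree}
Let $I$ be a region with $k$ vertices. (The proof is in the Appendix.)
\begin{enumerate}
\item $I$ can be split into at most two single vertices and at most five regions with at most $k/2$ vertices each, so that every set active for $I$ at $(c,h)$ restricts to sets active for these regions at $(c,h)$.
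\item At most $(k^2+k+2)/2$ sets are active for $I$ at any given $(c,h)$.
\end{enumerate}
\end{proposition}

With several parameters, births are no longer available. We refine a subdivision of the parameter space instead, once for each scale; compare the bound for shortest paths in \cite{CGR}.

\begin{theorem}\label{thm:d}
For $1\le d\le n$, the largest number of pieces of the optimal profit, over instances with at most $n$ customers and $d+1$ unit costs, is $2^{\Theta(d\log^2(2n/d))}$. This holds both for lines and for trees, with absolute implied constants.
\end{theorem}

\begin{proof}
We prove the lower bound on lines and the upper bound on trees.

\emph{Lower bound.} Take the counter with at most $\lfloor n/d\rfloor$ customers. If $n/d$ is below a suitable constant, take instead a single customer with $l=a=\alpha=1$ and $\beta=\frac12$, at $t\in\{0,1\}$. In either case there are $2^{\Omega(\log^2(2n/d))}$ unique maximizers.

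Form $d$ copies, and let copy $j$ depend on its own parameter $t_j$. In copy $j$, multiply the positions by $\Lambda^{2j}$, the masses by $\Lambda^{-j}$, and $\alpha_v,\beta_v$ by $\Lambda^j$. The terms of $\Phi$ within a copy do not change, while each term joining two copies tends to zero as $\Lambda\to\infty$. For large $\Lambda$, every union of unique maximizers, one from each copy, is therefore a unique maximizer at some $t\in\mathbb R^d_+$.

Now regard $\alpha_v$ as a vector with only one possibly nonzero coordinate. In Proposition \ref{prop:transfer}, take $\tau_v=\alpha_v+\Theta l_v(1,\dots,1)$, $h=\varepsilon t$ and $c=1-\varepsilon\Theta\sum_jt_j$. Its proof is unchanged, with $\sum_jt_j$ in place of $t$ on the right of \eqref{eq:error}. This gives the lower bound.

\emph{Upper bound.} Let $s=\lceil n/d\rceil$. Starting with the whole tree, split every region with more than $s$ vertices by Proposition \ref{prop:tree}. For each $j\ge0$, the regions encountered with size in $(2^js,2^{j+1}s]$ are disjoint, since sizes at least halve at each split. So there are $O(n/s)=O(d)$ splits. The tree is thus partitioned into $O(d)$ single vertices and regions of size at most $s$. Call these regions generation $0$, and obtain generation $j+1$ by splitting all regions of generation $j$. Generation $j$ is empty for $j>\log_2s$.

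The \emph{$j$-profile} of $(c,h)$ lists the family of active sets for each region of generation $j$. Let $P_j$ be the number of distinct $j$-profiles, so that $P_j=1$ for an empty generation. We claim that $P_j\le(2s)^{O(d)}P_{j+1}$.

Consider the points $(c,h)$ with a given $(j+1)$-profile. By Proposition \ref{prop:tree}, this profile provides, for each region $I$ of generation $j$, a list of $(2s)^{O(1)}$ candidates containing all its active sets. In particular, the minimal maximizer of $H_I$ is a candidate for all $\xi,\eta\ge0$. Hence a candidate $X$ is active exactly when some $\xi,\eta\ge0$ satisfy $H_I(X)\ge H_I(Z)$ for all candidates $Z$, strictly if $Z\subsetneq X$.

These inequalities are linear in $(\xi,\eta,c,h)$. Fourier--Motzkin elimination of $\xi$ and $\eta$ leaves $(2s)^{O(1)}$ linear inequalities in $(c,h)$. Taking all candidates and regions together, the $j$-profile is determined by the signs of at most $E=n(2s)^{O(1)}$ affine functions of $d+1$ variables, where we may assume $E\ge d+1$. The number of sign vectors, that is, of faces of the hyperplane arrangement, is at most
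\[
\sum_{i\le d+1}2^i\binom Ei\le\Bigl(\frac{2eE}{d+1}\Bigr)^{d+1}=(2s)^{O(d)}.
\]
This proves the claim, and so $P_0\le(2s)^{O(d\log(2s))}$. Given the $0$-profile, the minimal optimal set has $O(s^2)$ possible restrictions to each of the $O(d)$ parts. The upper bound follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

On a line, one unit cost gives the PPTP at most $n+1$ linear pieces. We have shown that a second one raises the worst case to $n^{\Theta(\log n)}$, and so does a linear change of the prizes. The approach of \cite{AMR}, which lists optimal sets for all parameter values, therefore extends to two unit costs in quasi-polynomial time, but not in polynomial time.

Two questions remain. We have not determined the constant multiplying $\log_2n$ in the exponent, which lies between $0.72$ and $1$. Also, our instances use probabilities of very different magnitudes, and it would be interesting to know how much variation is needed for a superpolynomial bound.

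\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:bits}]
In the proof of Proposition \ref{prop:interp}, take every $\theta$ to be an integer. Constructing $f^\circ$ and $g$ takes at most $\nu$ steps. Each step computes a slope by dividing by a positive integer at most $\nu$, the same for both functions. So a common denominator of all charges and all values at sites grows by a factor at most $\nu^\nu$ per level. For the same reason, the charges of $g$ and its nonzero values at sites have absolute value at least $\nu^{-\nu}$.

Let $B\ge1$ bound the absolute values of all charges and values at sites constructed so far. Those of $f^\circ$ and $g$ are at most $(2\nu)^{O(\nu)}B$. Hence some $|\theta|\le(n\nu)^{O(\nu)}B$ meets all the requirements. The length of each number thus grows by an additive $O(n\log n)$ per level, and there are $O(\log n)$ levels.

By \eqref{eq:scale}, the ratio of $\delta_i$ to $\max_{j<i}\delta_j$ is at most $2^{n^{O(1)}}$. So the numbers $a_v,\alpha_v,\beta_v$ and the integers $t_r$ have polynomial length. All values $\Phi(S,t_r)$ then have a common denominator of polynomial length, and every positive gap between them is at least $2^{-n^{O(1)}}$. By \eqref{eq:error}, we can choose $\Theta$ and $1/\varepsilon$ to be integers of polynomial length.
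\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tree}]
\emph{Part 1.} If $I=T_a$, remove a centroid. This leaves at most three regions, each with at most $k/2$ vertices. If $I=T_a\setminus T_b$, remove a spine vertex $z$ such that the components containing the upper and the lower part of the spine have at most $k/2$ vertices each; a weighted median of the spine has this property. At most one further subtree hangs from $z$, and we split it at its centroid. This leaves at most five regions.

Let $I'$ be one of the new regions, with top vertex $a'$. Its vertices off the spine are also off the spine of $I$. Its spine vertices other than $a'$ lie either all on the spine of $I$ or all off it. Let $X$ be active for $I$ and fix $W=X\setminus I'$. By the analogue of \eqref{eq:split}, adding a set $Z\subseteq I'$ to $W$ raises the travel term of $H_I$ by
\[
\sum_{z\in I}\gamma_z\,Q(W\cap T_z)\bigl(1-Q(Z\cap T_z)\bigr).
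\]
The terms of $a'$ and its ancestors add up to a nonnegative multiple of $1-Q(Z)$. The other terms outside $I'$ vanish. The factor $Q(W\cap T_z)$ is constant on the spine of $I'$, and equals one on the rest of $I'$. Thus $H_I(W\cup Z)=H_I(W)+H_{I'}(Z)$ for suitable $\xi',\eta'\ge0$ and the same $(c,h)$. As in Proposition \ref{prop:block}, the set $X\cap I'$ is active.

\emph{Part 2.} Let $z_1,\dots,z_r$ be the spine, from the top down. Let $B_i$ consist of $z_i$ and the vertices of $I$ off the spine whose nearest spine ancestor is $z_i$. Put $Q_i(Z)=Q(Z\cap(B_i\cup\dots\cup B_r))$. Then
\[
H_I(Z)=\sum_{i=1}^rg_i(Z\cap B_i)-\sum_{i=1}^r\gamma_{z_i}\bigl(1-Q_i(Z)\bigr),
\]
where the functions $g_i$ are supermodular and do not depend on $\xi,\eta$. Let $X$ and $Y$ be active at the same $(c,h)$. Define $m_Z(j)=\sum_{i\le j}\gamma_{z_i}Q_i(Z)$ from the values $\xi,\eta$ of $X$, and $m'_Z(j)$ from those of $Y$.

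The set $X\cap B_i$ is the minimal maximizer of $g_i(A)-m_{X\setminus B_i}(i)(1-Q(A))$, and similarly for $Y$. Suppose that $B_i$ meets $X\setminus Y$. By Proposition \ref{prop:lattice}, we must have $m_{X\setminus B_i}(i)<m'_{Y\setminus B_i}(i)$, and hence $Y\cap B_i\subseteq X\cap B_i$. Multiplying the inequality by $Q(X\cap B_i)\le Q(Y\cap B_i)$ gives $m_X(i)\le m'_Y(i)$.

Number the customers so that those of $B_1$ come first, then those of $B_2$, and so on. Suppose that a customer of $Y\setminus X$ lies between two customers of $X\setminus Y$. No $B_i$ meets both differences. So there are $i<i'$, consecutive among the indices whose sets meet $X\setminus Y$, for which the set $J$ of customers of $Y\setminus X$ in $B_{i+1}\cup\dots\cup B_{i'-1}$ is nonempty. Put $Y^\circ=Y\setminus J$.

The function $\Delta=m'_{Y^\circ}-m_X$ is nonnegative at $i$ and $i'$. Since $X$ and $Y^\circ$ agree on $B_{i+1},\dots,B_{i'-1}$, the computation \eqref{eq:mono} shows that $\Delta$ is monotone, hence nonnegative, between these indices. Adding $J$ changes the sum of the $g_j$ by the same amount for $X$ and for $Y^\circ$. It raises their spine costs by $\sum_j\omega_jm_X(j)$ and $\sum_j\omega_jm'_{Y^\circ}(j)$, where $\omega_j=Q_{j+1}(J)-Q_j(J)\ge0$ vanishes unless $i<j<i'$. So $X$ gains at least as much as $Y^\circ$, whose gain is positive because $Y$ is a minimal maximizer. This is a contradiction, and the bound follows as in Proposition \ref{prop:width}.
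\end{proof}

\end{document}
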